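# Frequency Domain Packet Scheduling with MIMO for LTE Downlink: A Randomized 5/3-Approximation for Submodular Profits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Yang, Ren, Lin and Shen gave a 4-approximation for LTE Downlink Frequency Domain Packet Scheduling (FDPS), in which every user is served in one of two MIMO modes and has a non-decreasing submodular profit in each mode. We reduce the ratio to 5/3. Our algorithm is randomized, runs in polynomial time, reads only values of the profit function, and earns at least 3/5 of the optimum in expectation. The guarantee holds for any number of modes. Assuming $NP\ne RP$, we also prove two lower bounds for polynomial-time algorithms that read only values. With a sufficiently large constant number of modes, the ratio 1.6249 cannot be attained, so 5/3 is within 2.6% of the best possible. With two modes, the best ratio is strictly larger than $e/(e-1)$, the optimal ratio for a single mode.**

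***Index Terms*—Long Term Evolution (LTE), frequency domain packet scheduling (FDPS), mode selection, submodular function, approximation ratio, hardness of approximation.**

## I. Introduction

An LTE base station transmits over a band that is cut into resource blocks (RBs). In every transmission time interval (TTI), its frequency domain packet scheduler decides which user receives each RB. Under Single-User MIMO (SU-MIMO) it must also choose a mode for each user, such as transmit diversity or spatial multiplexing, and this mode applies to all RBs of that user. The two decisions are coupled, because the value of an RB depends on the mode and the best mode depends on the RBs received.

Xu *et al.* [1] described this problem through a general *profit function*, required only to be normalized, non-decreasing and submodular for each user and mode. Their model includes the Proportional-Fair and MaxWeight objectives. Their main theorem is a 4-approximation, obtained by serving all users in one common mode and allocating the RBs greedily. They also showed that the problem is MAX SNP-hard.

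We strengthen both results under the same assumptions on the profit function.

* We give a randomized polynomial-time algorithm with ratio $5/3$ in expectation, for any number of modes (Theorem 2).
* Unless $NP=RP$, no polynomial-time algorithm using value queries has ratio $1.6249$ when the number of modes is a large constant. For two modes, some ratio strictly above $e/(e-1)\approx1.582$ is unattainable (Theorem 1).

A direct approach loses a factor $e/(e-1)$ twice, once in finding good sets of RBs and again in resolving the conflicts between users. We analyze the two losses together. A user in a given mode has a fractional *demand* $q$ for each RB. We show that receiving this RB with probability $y$ can be credited with a fraction $1-(1-y)^{1/q}$ of its contribution to the optimum. This reduces the analysis to the sharing of a single RB among random competitors, where an average credit above $3/5$ can be secured for everyone. The demands and the sharing rules are found by two standard online learning algorithms.

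Section II reviews earlier work and Section III states the problem. Section IV proves the lower bounds. Section V presents the algorithm and can be read independently of Section IV. Section VI compares the guarantees, and Section VII concludes. The appendices contain the learning bounds we quote and one analytic estimate.

## II. Related Works

S. Lee *et al.* [2] prove that mode selection is NP-hard for the additive Proportional-Fair objective, and give algorithms with ratio 2. H. Zhang *et al.* [3] allow a larger set of transmission modes and obtain ratio 2 for backlogged and finite-queue traffic. M. Andrews and L. Zhang [4] study queue-based objectives without mode selection. Y. Xu *et al.* [1] treat arbitrary submodular profits with the greedy method of [5].

With one mode, the problem is submodular welfare maximization. J. Vondrák [6] attains ratio $e/(e-1)+o(1)$ with value queries, which is optimal [7], [8]. Using his algorithm inside the scheme of [1] gives about $3.16$ for two modes.

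A maximum of submodular profits is fractionally subadditive. For that class U. Feige [9] attains $e/(e-1)$ with *demand* queries, which ask for the best set at given prices. This covers special cases such as additive profits, on which we claim no improvement. Demand queries are NP-hard for general submodular profits. Replacing them by the approximate ones of M. Sviridenko *et al.* [10] leads to about $(e/(e-1))^2\approx2.50$. We know of no better earlier bound for the general problem.

Our algorithm builds on several known ideas. The path in Lemma 4 is a measured continuous greedy path [11] in which the coordinates start at different times. The expression $1-(1-q)^{1/q}$ appears as an approximation guarantee in [12]. Weighted gradients along a path come from non-oblivious local search [13], [14], and passing them to an online linear learner is the linearization method of M. Pedramfar and V. Aggarwal [15]. Lemma 6 is an analogue of fair contention resolution [16] for concave credits. Deriving a per-element guarantee from a weighted one follows C. Chekuri *et al.* [17].

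The covering gap in Section IV adapts the reductions of U. Feige [18], S. Dudycz *et al.* [19] and S. Barman *et al.* [20]. We combine it with hidden-set functions modeled on those of [21], [22] and [8].

## III. Problem Formalization

### A. System Model

Let $M=\{1,\dots,m\}$ be the RBs, $N=\{1,\dots,n\}$ the users, and $L$ a set of $K$ modes. The model of [1] has $K=2$. Giving the set $a\subseteq M$ to user $i$ in mode $j$ earns the profit $p(a,i,j)$, which we also write $f_{ij}(a)$. As in [1], each $f=f_{ij}$ satisfies

$$f(\emptyset)=0,\qquad f(a\cup\{c\})-f(a)\ \ge\ f(a'\cup\{c\})-f(a')\ \ge\ 0 \tag{1}$$

for all $a\subseteq a'\subseteq M$ and $c\in M\setminus a'$.

### B. LTE DL SU-MIMO FDPS

A schedule chooses a mode and a set of RBs for every user. The problem is

$$\max\ \sum_{i\in N}p(a_i,i,j_i)\qquad\text{subject to}\quad j_i\in L,\quad a_1,\dots,a_n\subseteq M\ \text{pairwise disjoint}. \tag{2}$$

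This is the problem approximated in [1, Theorem 2], and $OPT$ denotes its optimum.

An algorithm accesses $p$ through *value queries*, each of which returns one rational number $p(a,i,j)$. Polynomial time means polynomial in $n$, $m$, $K$ and the bit length of these numbers. An algorithm has *ratio* $\rho$ if it always returns a feasible schedule and its expected profit is at least $OPT/\rho$ on every instance. We write $x^+=\max\{x,0\}$.

## IV. Hardness Results

Define $\psi(0)=0$ and $\psi(k)=1-\frac1{2k}$ for integers $k\ge1$, and interpolate linearly. The function $\psi$ is increasing and concave. Let

$$\gamma=\mathbb E\,\psi(\mathrm{Poisson}(2))=1-e^{-2}-\frac{e^{-2}}2\sum_{k\ge1}\frac{2^k}{k\cdot k!}=0.61538\ldots,$$

so that $1/\gamma>1.6249$.

Our instances present two obstacles. It is NP-hard to choose the modes so that exactly two users compete for each group of RBs. In addition, value queries do not reveal the best way to divide a group.

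### A. A Covering Gap

A Label Cover instance consists of a bi-regular bipartite graph on $U\cup W$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. We quote the following consequence of the PCP theorem and parallel repetition [23], [18].

*Lemma 1:* For every $\xi>0$ there are alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\xi$ fraction.

For an integer $t\ge3$, put

$$\Psi(k)=\mathbb E\,\psi(\mathrm{Bin}(k,2/t)),\qquad \gamma_t=\Psi(t),\qquad \eta_t=t\,(\Psi(t+1)-\Psi(t)).$$

Then $\gamma_t\to\gamma$ as $t\to\infty$. The increments of $\Psi$ are positive and non-increasing, so $\eta_t>0$ and

$$0\le\Psi(k)\le\gamma_t+\eta_t(k/t-1)\qquad\text{for all integers }k\ge0. \tag{3}$$

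*Lemma 2:* For every $t\ge3$ and $\epsilon>0$ there is $K_0\ge2$ such that the following is NP-hard. Given a finite set $\mathcal B$ and subsets $\mathcal C_{ij}\subseteq\mathcal B$ for $1\le i\le\nu$ and $1\le j\le K_0$, distinguish between two cases.

* YES: one can select one pair $(i,j)$ for each $i$ so that every $B\in\mathcal B$ is covered exactly twice.
* NO: for every $s\ge0$ and every selection of $s\nu$ pairs, with any number of pairs per index $i$,
$$\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\psi(n_B)\le\gamma_t+\eta_t(s-1)+\epsilon.$$

Here $n_B$ counts the selected pairs with $B\in\mathcal C_{ij}$. We may require $\nu$ to exceed any given constant.

*Proof:* Choose $k_0\ge1$ such that the right side of (3) is at least 1 for $k\ge k_0$. Apply Lemma 1 with $\xi=\epsilon/(tk_0)^2$, taking disjoint copies if a larger instance is needed. The indices $i$ are the pairs $(u,r)\in U\times\{1,\dots,t\}$, and $j$ ranges over $\Sigma$.

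A *star* is a tuple $e=(w,u_1,\dots,u_t)$ in which every $u_r$ is a neighbor of $w\in W$, with repetitions allowed. The elements of $\mathcal B$ are the pairs $(e,Q)$, where $e$ is a star and $Q$ maps $\Sigma'$ to the two-element subsets of $\{1,\dots,t\}$. The set $\mathcal C_{(u,r),j}$ contains $(e,Q)$ exactly when $u_r=u$ and $r\in Q(\pi_{uw}(j))$. The construction has polynomial size.

Suppose a labeling satisfies all edges, and select the label of $u$ for every index $(u,r)$. Then $(e,Q)$ is covered by exactly the two positions that $Q$ assigns to the label of $w$.

Now suppose no labeling satisfies more than a $\xi$ fraction of the edges. Fix a selection of $s\nu$ pairs, and let $\Lambda(u,r)$ be the labels selected for $(u,r)$. For a star $e$ put $k_e=\sum_r|\Lambda(u_r,r)|$. By bi-regularity, the average of $k_e$ is $st$. Call $e$ *clean* if the $t$ sets $\pi_{u_rw}(\Lambda(u_r,r))$ are pairwise disjoint.

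For a clean star and a uniform $Q$, we have $n_{(e,Q)}=\sum_{l\in\Sigma'}k_lX_l$. Here the $X_l$ are independent Bernoulli$(2/t)$ variables, and the $k_l$ are non-negative integers with sum $k_e$. By concavity, replacing $k_lX_l$ by a sum of $k_l$ independent copies of $X_l$ cannot decrease the expectation of $\psi$. Hence $\mathbb E_Q\psi(n_{(e,Q)})\le\Psi(k_e)$. Therefore

$$\mathbb E_Q\,\psi(n_{(e,Q)})\le\gamma_t+\eta_t(k_e/t-1) \tag{4}$$

holds for clean stars. It also holds when $k_e\ge k_0$. On the remaining stars it fails by at most 1.

To count the remaining stars, fix positions $r\ne r'$. Label each $u$ by a random member of $\Lambda(u,r)$. Label each $w$ by choosing a random neighbor $u'$ and projecting a random member of $\Lambda(u',r')$. Use arbitrary labels for empty lists. Suppose a fraction $\theta$ of the stars have $k_e<k_0$ and intersecting projections at $r$ and $r'$. Then this labeling satisfies an expected fraction at least $\theta/k_0^2$ of the edges, so $\theta\le k_0^2\xi$.

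Thus the remaining stars form a fraction at most $t^2k_0^2\xi=\epsilon$. Averaging (4) over the stars proves the lemma. ∎

### B. Hidden Profit Functions

Fix $0<\delta<1$ and an integer $h\ge2$ such that $\delta h$ is an integer. We define two pairs of functions. In each pair the first function is public, and the second depends on a hidden random choice.

A *block* is a set of $2h$ RBs, split uniformly at random into halves $B_1,B_2$. For a subset $a$ of the block, put $u_l=|a\cap B_l|/h$ and $y=(u_1+u_2)/2=|a|/(2h)$. Define

$$g(a)=2y-y^2,\qquad \hat g(a)=g(a)+\tfrac14\big((|u_1-u_2|-\delta)^+\big)^2.$$

A *pool* is a set of $kh$ RBs, where $k\ge(2/\delta)\ln(1/\delta)$, with a uniformly random subset $O$ of size $h$. Let $\lambda=1-1/h$. Put $\chi(l)=\lambda^l$ for $l\le\delta h$, and $\chi(l)=\lambda^{\delta h}(1+\delta-l/h)$ for $\delta h\le l\le h$. For a subset $a$ of the pool, define

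$$g_0(a)=\min\{1-\delta,\ 1-\lambda^{|a|}\},\qquad \hat g_0(a)=\min\{1-\delta,\ 1-\lambda^{|a\setminus O|}\chi(|a\cap O|)\}.$$

*Lemma 3:* All four functions satisfy (1) and give each single RB a value at most $1/h$. The values $\hat g(B_1)$, $\hat g(B_2)$ and $\hat g_0(O)$ are at least $1-\delta$. On any fixed set $a$, each hidden function differs from its public version with probability at most $2e^{-\delta^2h/2}$.

*Proof:* The public functions are concave and non-decreasing in $|a|$, with first increment at most $1/h$.

The derivative of $\hat g$ in $u_1$ is $1-y+\frac12\Delta(u_1-u_2)$, where $\Delta(x)=\mathrm{sign}(x)(|x|-\delta)^+$. Since $\Delta$ is non-decreasing and 1-Lipschitz, this derivative is non-increasing in both variables. It equals 1 at $(0,0)$ and 0 at $(1,1)$. The same holds for the derivative in $u_2$, which gives (1) and the bound on single RBs. Also $\hat g(B_l)=\frac34+\frac14(1-\delta)^2\ge1-\delta$.

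The sequence $\chi$ is non-negative, non-increasing and convex, as is $l\mapsto\lambda^l$. Hence $1-\lambda^{|a\setminus O|}\chi(|a\cap O|)$ satisfies (1) and equals $1/h$ on single RBs. Truncation at a positive constant preserves (1). Since $\chi(h)\le\delta$, we have $\hat g_0(O)=1-\delta$.

For the last claim we use Hoeffding's inequality for sampling without replacement [24]. It shows that the intersection size of a fixed set with a uniformly random $h$-set deviates from its mean by more than $\delta h/2$ with probability at most $2e^{-\delta^2h/2}$.

The event $g(a)\ne\hat g(a)$ requires $|u_1-y|>\delta/2$, which is such a deviation. For the pool, $\chi(l)\le\lambda^l$, so both functions equal $1-\delta$ when $|a|\ge h\ln(1/\delta)$. For smaller $a$, the mean of $|a\cap O|$ is $|a|/k\le\delta h/2$, while a difference requires $|a\cap O|>\delta h$. ∎

### C. Hardness of (2)

*Theorem 1:* Assume $NP\ne RP$, and consider randomized polynomial-time algorithms for (2) that use value queries.

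1) For every $\rho<1/\gamma$ there is a constant $K$ such that no algorithm has ratio $\rho$ on instances with $K$ modes.
2) There is a constant $\rho>e/(e-1)$ such that no algorithm has ratio $\rho$ on instances with two modes.

*Proof:* Take an instance of Lemma 2. The constants $t,\epsilon,\delta$ are chosen below, with $1/\delta$ an integer. Let $h$ be the least multiple of $1/\delta$ that is at least the size of the instance. Create a separate block for every $B\in\mathcal B$, identify $B$ with it, and set

$$P_{ij}(a)=\frac{\nu}{2|\mathcal B|}\sum_{B\in\mathcal C_{ij}}g(a\cap B).$$

If $n_B$ users share a block, their values of $g$ sum to at most $2\psi(n_B)$. So in the NO case, any $s\nu$ distinct pairs $(i,j)$ earn at most

$$\nu\,(\gamma_t+\eta_t(s-1)+\epsilon) \tag{5}$$

from the functions $P_{ij}$ on disjoint sets.

For each part we build a public instance, a scale $X$, and a constant $\sigma$ independent of $\delta$, with the following properties.

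* In the NO case, the public optimum is at most $(\sigma+1/h)X$.
* In the YES case, there is a random hidden version of the instance whose optimum is always at least $(1-\delta)X$.

*Construction for part 1.* There are $\nu$ users, and user $i$ has profit $P_{ij}$ in mode $j$. Set $X=\nu$ and $\sigma=\gamma_t+\epsilon$, with $t,\epsilon$ chosen so that $\rho<1/\sigma$. The NO bound is (5) with $s=1$.

The hidden version replaces $g$ by $\hat g$, using one random split per block. In the YES case, the two users covering a block receive its two halves, which earns at least $(1-\delta)X$ in total.

*Construction for part 2.* Choose $t,\epsilon$ with $\gamma_t+2\epsilon<1-1/e$. Choose a rational $v>0$ with $|v(1-2/e)-\eta_t|\le\epsilon/K_0$. Add one pool with $k=\nu(K_0-1)$. Every pair $(i,j)$ is now a user, with profit $P_{ij}$ in mode 1 and profit $v\,g_0$, evaluated on its RBs in the pool, in mode 0. Set $X=\nu+vk$.

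The tangent to $1-e^{-x}$ at $x=1$ gives

$$g_0(a)\le1-e^{-|a|/(h-1)}\le1-\frac2e+\frac{|a|}{e(h-1)}.$$

If $s\nu$ users choose mode 1, then $k-\nu(s-1)$ users choose mode 0. Together the latter earn at most

$$v\Big[(1-2/e)\big(k-\nu(s-1)\big)+\frac{kh}{e(h-1)}\Big].$$

Add this to (5). Since $|s-1|\le K_0$, the terms in $s-1$ cancel up to $\epsilon\nu$. The total is at most $\nu(\gamma_t+2\epsilon)+vk(1-1/e+1/h)$. The NO bound therefore holds with

$$\sigma=\frac{\gamma_t+2\epsilon+v(K_0-1)(1-1/e)}{1+v(K_0-1)}<1-\frac1e.$$

Fix $\rho$ with $e/(e-1)<\rho<1/\sigma$.

In the YES case, hide the blocks as before. Also partition the pool uniformly at random into $k$ sets of size $h$, one for each unselected pair. Each of these users has $g_0$ replaced by the function $\hat g_0$ of its own set. Serving the selected pairs in mode 1 and the others in mode 0 earns at least $(1-\delta)X$.

*The decision procedure.* Suppose an algorithm has ratio $\rho$. Choose $\delta$ with $(1-\delta)/\rho\ge\sigma+3\delta$. Run the algorithm on the public instance, whose queries can be answered in polynomial time. Accept if the returned profit exceeds $(\sigma+\delta)X$. A NO instance is never accepted.

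For a YES instance, fix the coins of the algorithm. Its queries and output sets on the public instance are polynomially many, and they are independent of the hidden choices. By Lemma 3 and a union bound, with probability $1-o(1)$ they all have the same values in the hidden version. In that event the two runs coincide and earn the same profit.

By the bound on single RBs, no schedule earns more than $X$ in either version. The expected hidden profit is at least $(\sigma+3\delta)X$, so the expected public profit is at least $(\sigma+2\delta)X$ on large instances. The procedure thus accepts with probability at least $\delta$. Repeating it shows that $NP=RP$. ∎

## V. A Randomized Approximation Algorithm

Throughout this section,

$$\alpha=e^{-0.51}>0.60049,\qquad \varphi_q(y)=1-(1-y)^{1/q}\quad(0<q\le1,\ 0\le y\le1).$$

The function $\varphi_q$ is increasing, concave and $(1/q)$-Lipschitz. We call $q$ a *demand*, $y$ a *share*, and $\varphi_q(y)$ the resulting *credit*.

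### A. A Linear Estimate of a Submodular Function

Let $f$ satisfy (1). Its multilinear extension $F(y)$ is the expected value of $f$ on a set that contains each RB $c$ independently with probability $y_c$.

For $O\subseteq M$ and $c\in O$, put

$$\omega_c=f(O\cap\{1,\dots,c\})-f(O\cap\{1,\dots,c-1\}).$$

These weights depend only on $f$ and $O$. By (1), they are non-negative, they sum to $f(O)$, and $f(O')\ge\sum_{c\in O'}\omega_c$ for every $O'\subseteq O$.

Given demands $q\in(0,1]^M$ and shares $y\in[0,1]^M$, let $u_c=\varphi_{q_c}(y_c)$. The procedure $\mathrm{PROBE}(f,q,y)$ draws $\tau$ uniformly from $(0,1)$. It then draws a set $Z$ containing each $c$ independently with probability

$$y_c(\tau)=\big(1-(1-y_c)(1-\tau)^{-q_c}\big)^+.$$

Using at most $m+1$ queries, it returns

$$A=f(Z),\qquad G_c=\mathbf 1[\tau<u_c]\,\big(f(Z\cup\{c\})-f(Z)\big)\quad(c\in M).$$

*Lemma 4:* The output of PROBE satisfies

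$$\mathbb E\Big[A+\sum_{c\in M}q_cG_c\Big]=F(y), \tag{6}$$

$$\mathbb E\Big[A+\sum_{c\in O}G_c\Big]\ge\sum_{c\in O}\omega_cu_c\qquad\text{for every }O\subseteq M. \tag{7}$$

*Proof:* We have $y(0)=y$, and $y_c(\tau)>0$ exactly when $\tau<u_c$. In that range $(1-\tau)y_c'(\tau)=-q_c(1-y_c(\tau))$. By multilinearity,

$$\mathbb E[f(Z\cup\{c\})-f(Z)\mid\tau]=(1-y_c(\tau))\,\partial_cF(y(\tau)).$$

Hence, except at finitely many $\tau$,

$$-\frac{d}{d\tau}\big[(1-\tau)F(y(\tau))\big]=\mathbb E\Big[A+\sum_cq_cG_c\ \Big|\ \tau\Big].$$

The bracket on the left is continuous, equals $F(y)$ at $\tau=0$, and tends to 0 as $\tau\to1$. Integration gives (6).

For (7), let $O_\tau=\{c\in O:\tau<u_c\}$. By (1),

$$A+\sum_{c\in O}G_c\ \ge\ f(Z\cup O_\tau)\ \ge\ f(O_\tau)\ \ge\ \sum_{c\in O}\omega_c\mathbf 1[\tau<u_c].$$

Taking expectations proves (7). ∎

The right side of (7) is linear in the credits. It therefore suffices to control the expected credit on each RB separately, whatever the correlations between RBs.

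### B. Sharing One Resource Block

We first consider a Poisson population that divides an RB in proportion to the bids

$$b(q)=\frac{q}{1-\beta q},\qquad\beta=0.34.$$

*Lemma 5:* Let $x_l>0$ and $q_l\in(0,1]$ be finitely many numbers with $\sum_lx_lq_l\le1$. Let $R=\sum_lN_l\,b(q_l)$, where the $N_l$ are independent Poisson variables with means $x_l$. Then, for every $q\in(0,1]$,

$$\mathbb E\,\varphi_q\Big(\frac{b(q)}{R+b(q)}\Big)\ge\alpha.$$

The proof is in Appendix B. We now transfer this estimate to users who each draw exactly one mode.

*Lemma 6:* Let $x_{ij}>0$ and $q_{ij}\in(0,1]$ satisfy $\sum_jx_{ij}=1$ for all $i$, and $\sum_{i,j}x_{ij}q_{ij}\le1$. Let $\mu$ be a probability vector on $N\times L$. Draw independent modes $J_i$ with $\Pr[J_i=j]=x_{ij}$. Then

$$\mathbb E\ \max_{y\ge0,\ \sum_iy_i\le1}\ \sum_i\frac{\mu_{iJ_i}}{x_{iJ_i}}\,\varphi_{q_{iJ_i}}(y_i)\ \ge\ \alpha.$$

*Proof:* Call $l=(i,j)$ a *type*, and let $v_l=(\mu_l/x_l)\varphi_{q_l}$. For a price $P\ge0$, let $d_l(P)$ be the length of the interval $\{y\in(0,1):v_l'(y)>P\}$. The function $d_l$ is non-increasing and right-continuous, and it vanishes for large $P$. By concavity, $v_l(y)=\int_0^\infty\min\{y,d_l(P)\}\,dP$.

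For any finite list of types, with repetitions allowed, we claim that

$$\max_{y\ge0,\ \sum y_l\le1}\ \sum_lv_l(y_l)=\int_0^\infty\min\Big\{1,\sum_ld_l(P)\Big\}\,dP. \tag{8}$$

The inequality $\le$ holds price by price. For equality, let $P^*$ be the least price with $\sum_ld_l(P^*)\le1$. If $P^*=0$, take $y_l=d_l(0)$. Otherwise choose $y_l$ between $d_l(P^*)$ and the left limit $d_l(P^*-)$, with $\sum_ly_l=1$. In both cases $\sum_l\min\{y_l,d_l(P)\}$ equals the integrand of (8) for every $P$.

Next replace each user by a Poisson(1) number of copies, whose modes are drawn independently from that user's distribution. This cannot increase the expectation of (8). To see it, fix $P$ and the total contribution $D$ of the other users. The function $\kappa(x)=\min\{1,D+x\}-\min\{1,D\}$ is concave with $\kappa(0)=0$, so it is subadditive. For independent identically distributed $X_1,X_2,\ldots\ge0$ and an independent Poisson(1) variable $N'$, it follows that

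$$\mathbb E\,\kappa(X_1+\dots+X_{N'})\le\mathbb E[N']\,\mathbb E\,\kappa(X_1)=\mathbb E\,\kappa(X_1).$$

Apply this to one user at a time and integrate over $P$.

In the new population, the numbers $N_l$ of copies of the types are independent Poisson variables with means $x_l$. Give each copy of type $l$ the share $b(q_l)/R$, with $R$ as in Lemma 5. These shares are feasible. We use the identity $\mathbb E[N_l\,\Phi(N_l)]=x_l\,\mathbb E\,\Phi(N_l+1)$, conditionally on the other counts. It shows that the expected value of these shares is

$$\sum_l\mu_l\ \mathbb E\,\varphi_{q_l}\Big(\frac{b(q_l)}{R+b(q_l)}\Big)\ge\alpha.$$

This proves the lemma. ∎

### C. Integrated Solution for (2)

If all profits vanish, every schedule is optimal. Otherwise scale them so that $\max_{i,j}f_{ij}(M)=1$. Then $OPT\ge1$.

Let $d=nK(m+1)$, and let $\mathcal P\subseteq[0,1]^d$ consist of the vectors $w=(x,z)$ with

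$$\sum_jx_{ij}=1\ \ (i\in N),\qquad0\le z_{ijc}\le x_{ij},\qquad\sum_{i,j}z_{ijc}\le1\ \ (c\in M).$$

Every schedule defines a point of $\mathcal P$, in which $x$ indicates the modes and $z$ the assigned RBs. The point $w^\circ$ with $x_{ij}=1/K$ and $z_{ijc}=1/(nK)$ also lies in $\mathcal P$. Set

$$\epsilon=10^{-4},\qquad\mathcal P_\epsilon=(1-\epsilon)\mathcal P+\epsilon w^\circ,\qquad T=(d/\epsilon)^2.$$

A point of $\mathcal P_\epsilon$ defines the demands $q_{ijc}=z_{ijc}/x_{ij}\in[\epsilon/(nK),1]$. For each RB they satisfy the hypothesis of Lemma 6.

Besides such a point, the algorithm keeps a probability vector $(\mu_{ijc})_{i,j}$ for every RB $c$. It gives priority to the types that have so far received little credit on $c$. Algorithm 1 computes shares for a mode vector $J$ from the current $x$, $q$ and $\mu$.

---

**Algorithm 1** SHARE$(J)$

1. For each RB $c$, maximize $\sum_i(\mu_{iJ_ic}/x_{iJ_i})\,\varphi_{q_{iJ_ic}}(y_{ic})$ over non-negative multiples $y_{ic}$ of $\epsilon^2/(nK)$ with $\sum_iy_{ic}\le1$. Break ties by a fixed rule.
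2. Return $(y_{ic})$.

---

The objective is separable and concave, so assigning the units one at a time by largest increment solves step 1. Rounding a share down to this grid lowers its credit by at most $\epsilon$. Moreover $\mathbb E\sum_i\mu_{iJ_ic}/x_{iJ_i}=1$. For modes drawn from $x$, Lemma 6 therefore gives

$$\mathbb E\sum_i\frac{\mu_{iJ_ic}}{x_{iJ_i}}\,\varphi_{q_{iJ_ic}}(y_{ic})\ge\alpha-\epsilon\qquad\text{for every }c. \tag{9}$$

---

**Algorithm 2** LEARN-DOWNLINK

Set $w^1=w^\circ$. For $t=1,\dots,T$:

1. Let $(x,z)=w^t$ and $q_{ijc}=z_{ijc}/x_{ij}$. For each $c$, let $\mu^t_{ijc}$ be proportional to $\exp(-\epsilon\sum_{s<t}u^s_{ijc})$, with sum 1 over $(i,j)$.
2. Draw independent modes $J_i$ with $\Pr[J_i=j]=x_{ij}$, and compute $y=\mathrm{SHARE}(J)$.
3. Form a schedule $S^t$ with modes $J$. Independently for each RB $c$, give $c$ to user $i$ with probability $y_{ic}$, and to nobody with the remaining probability.
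4. For every $(i,j)$, run SHARE with $J_i$ replaced by $j$, and let $y^{ij}\in[0,1]^M$ be the shares of user $i$. Set $u^t_{ijc}=\varphi_{q_{ijc}}(y^{ij}_c)$ and $(A^t_{ij},(G^t_{ijc})_c)=\mathrm{PROBE}(f_{ij},(q_{ijc})_c,y^{ij})$.
5. Let $g^t=(A^t,G^t)\in[0,1]^d$. Let $w^{t+1}$ be the Euclidean projection of $w^t+(\epsilon/d)g^t$ onto $\mathcal P_\epsilon$.

Return the most profitable of $S^1,\dots,S^T$.

---

*Theorem 2:* For every number of modes and all profit functions satisfying (1), Algorithm 2 returns a feasible schedule with expected profit at least $(\alpha-4\epsilon)OPT$. In particular, it is a randomized $5/3$-approximation algorithm for (2).

*Proof:* Every $S^t$ is feasible. Two facts hold conditionally on the history before round $t$. First, $y^{ij}$ is independent of $J_i$. Second, $y^{ij}$ is the actual share vector of user $i$ when $J_i=j$.

*Step 1: the profit of a round.* Let $F_{ij}$ be the multilinear extension of $f_{ij}$. The two facts and (6) give

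$$\mathbb E[\mathrm{profit}(S^t)]=\mathbb E\sum_{i,j}x_{ij}F_{ij}(y^{ij})=\mathbb E\sum_{i,j}\Big(x_{ij}A^t_{ij}+\sum_cz_{ijc}G^t_{ijc}\Big)=\mathbb E\langle g^t,w^t\rangle. \tag{10}$$

*Step 2: the credit of each type.* By the same two facts, the conditional expectation of $\sum_{i,j}\mu^t_{ijc}u^t_{ijc}$ is the left side of (9). It is thus at least $\alpha-\epsilon$.

For each RB $c$, apply Lemma 8 of Appendix A to the losses $u^t_{ijc}$. Its error term is $\ln(nK)/\epsilon+\epsilon T/8\le\epsilon T$. Taking expectations yields

$$\frac1T\sum_t\mathbb E\,u^t_{ijc}\ge\alpha-2\epsilon\qquad\text{for all }i,j,c. \tag{11}$$

*Step 3: comparison with the optimum.* Let an optimal schedule give the set $O_i$ to user $i$ in mode $j_i^*$, and let $w^*\in\mathcal P$ be its point. Let $\omega_{ic}$ be the weights of Section V-A for $f_{ij_i^*}$ and $O_i$. They are non-negative constants with sum $OPT$. By (7) and (11),

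$$\frac1T\sum_t\mathbb E\langle g^t,w^*\rangle\ \ge\ \sum_i\sum_{c\in O_i}\omega_{ic}\cdot\frac1T\sum_t\mathbb E\,u^t_{ij_i^*c}\ \ge\ (\alpha-2\epsilon)OPT. \tag{12}$$

Now apply Lemma 7 of Appendix A with step size $\epsilon/d$ and the comparison point $(1-\epsilon)w^*+\epsilon w^\circ\in\mathcal P_\epsilon$. Its error term is $d^2/(2\epsilon)+\epsilon T/2=\epsilon T$. Since $g^t\ge0$,

$$\sum_t\langle g^t,w^t\rangle\ge(1-\epsilon)\sum_t\langle g^t,w^*\rangle-\epsilon T.$$

Combining this with (10), (12) and $OPT\ge1$ gives

$$\frac1T\sum_t\mathbb E[\mathrm{profit}(S^t)]\ge(1-\epsilon)(\alpha-2\epsilon)OPT-\epsilon\ge(\alpha-4\epsilon)OPT.$$

The returned schedule earns at least the average, and $\alpha-4\epsilon>0.60009>3/5$. ∎

### D. Time Complexity of the Algorithm

There are $O(d^2)$ rounds with $O(d)$ queries each, so the algorithm makes $O((nKm)^3)$ value queries. A round also calls SHARE $nK+1$ times, and each call makes $O(nK)$ greedy assignments per RB.

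The projection is a convex quadratic program with $O(d)$ constraints, which is solvable in polynomial time. It is a piecewise affine map with coefficients of polynomial bit length, so each round adds only polynomially many bits to the iterate.

Powers, exponentials and sampling probabilities can be computed with exponentially small error. SHARE then remains a deterministic function of $J$ with feasible output, and the inequalities above change by exponentially small amounts. The margin between $0.60009$ and $3/5$ absorbs these errors. The total running time is therefore polynomial.

## VI. Performance Evaluation

Our evaluation concerns worst-case ratios only, and we report no simulations. Table I compares the guarantees for general profits satisfying (1) under value queries.

**TABLE I: Approximation Ratios**

| Method | Two modes | Any number $K$ of modes |
|---|---|---|
| Greedy with a common mode [1] | $4$ | $2K$ |
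| The same scheme using [6] | $\approx3.16$ | $\approx1.582K$ |
| Combination of [9] and [10] | $\approx2.50$ | $\approx2.50$ |
| **Theorem 2** | $\mathbf{5/3}$ | $\mathbf{5/3}$ |
| Lower bound if $NP\ne RP$ (Theorem 1) | above $e/(e-1)$ | $1.6249$ for large $K$ |

The ratio $5/3$ exceeds the lower bound by less than 5.4% for two modes, and by less than 2.6% for many modes. The algorithm of [1] is deterministic and much faster. Algorithm 2 has large constants and is not meant to run within one TTI.

## VII. Conclusion

We have reduced the approximation ratio of the general LTE DL SU-MIMO FDPS problem from 4 to $5/3$ in expectation, for any number of modes. We have also shown that, with value queries and unless $NP=RP$, a second mode already makes the problem strictly harder to approximate than submodular welfare.

The exact ratio remains open. Under the same assumptions, it lies in $(e/(e-1),\,5/3]$ for two modes and in $[1/\gamma,\,5/3]$ for arbitrarily many. Any improvement of the constant in Lemma 6 would carry over to Algorithm 2 unchanged.

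## Appendix A: Online Learning Bounds

Both bounds hold for every sequence of vectors, including sequences that depend on earlier iterates.

*Lemma 7 (projected gradient ascent [25]):* Let $\mathcal Q\subseteq[0,1]^d$ be closed and convex, $w^1\in\mathcal Q$, $g^1,\dots,g^T\in[0,1]^d$ and $\eta>0$. Let $w^{t+1}$ be the projection of $w^t+\eta g^t$ onto $\mathcal Q$. Then, for all $w\in\mathcal Q$,

$$\sum_t\langle g^t,w-w^t\rangle\le\frac d{2\eta}+\frac{\eta dT}2.$$

*Lemma 8 (exponential weights [26, Theorem 2.2]):* Let $u^1,\dots,u^T\in[0,1]^k$ and $\epsilon>0$. Let $\mu^t$ be the probability vector with $\mu^t_l$ proportional to $\exp(-\epsilon\sum_{s<t}u^s_l)$. Then, for all $l$,

$$\sum_t\langle\mu^t,u^t\rangle\le\sum_tu^t_l+\frac{\ln k}\epsilon+\frac{\epsilon T}8.$$

## Appendix B: Proof of Lemma 5

We bound the credit from below by a mixture of exponentials in $R$, whose expectation can be estimated directly. For $r,q\in[0,1]$ and $0<\zeta<1$, define

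$$I_r(\zeta)=\int_\zeta^1x^{-r-1}dx,\qquad\Gamma(r,q)=\sup_{0<\zeta<1}I_r(\zeta)\,I_q(1-\zeta).$$

Thus $I_r(\zeta)=(\zeta^{-r}-1)/r$ for $r>0$, and $I_0(\zeta)=\ln(1/\zeta)$. As a supremum of convex functions of $q$, the function $\Gamma(r,q)$ is convex in $q$.

**Step 1: a sufficient condition.** Fix $q\in(0,1]$. Suppose $r\in(0,1]$, $s\in(0,1)$ and $S>0$ satisfy

$$\frac{s}{r(1-s)}\ge(1-\beta q)\,\Gamma(r,q), \tag{13}$$

$$(1/b+\beta)\big(1-(1+sb)^{-1/r}\big)\le S\qquad\text{for all }b>0. \tag{14}$$

We claim that

$$\mathbb E\,\varphi_q\Big(\frac{b(q)}{R+b(q)}\Big)\ge(1-s)^{1/r}e^{s/r-S}. \tag{15}$$

Let $H(R)=(1+sR/(1-s))^{-1/r}$. For $R>0$ and $\zeta=H(R)$, condition (13) gives

$$I_r(\zeta)=\frac{sR}{r(1-s)}\ge R(1-\beta q)\,I_r(\zeta)\,I_q(1-\zeta).$$

Hence $(1-\zeta)^{-q}\le1+b(q)/R$, which is equivalent to $\varphi_q(b(q)/(R+b(q)))\ge H(R)$. At $R=0$ both sides of the last inequality equal 1.

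Let $Y$ be an independent Gamma variable with shape $1/r$ and scale $s$. Then $\mathbb EY=s/r$, and $\mathbb Ee^{-xY}=(1+sx)^{-1/r}$ for $x>-1/s$. In particular $H(R)=(1-s)^{1/r}\,\mathbb E_Ye^{Y-YR}$. Write $b_l=b(q_l)$. The Laplace transform of $R$ and Jensen's inequality give

$$\begin{aligned}\mathbb E\,H(R)&=(1-s)^{1/r}\,\mathbb E_Y\exp\Big(Y-\sum_lx_l(1-e^{-Yb_l})\Big)\\&\ge(1-s)^{1/r}\exp\Big(\frac sr-\sum_lx_l\big(1-(1+sb_l)^{-1/r}\big)\Big).\end{aligned}$$

Since $1/b_l+\beta=1/q_l$, condition (14) bounds the last sum by $S\sum_lx_lq_l\le S$. This proves (15).

**Step 2: values of $\Gamma$.** Use the variable $\ell=\ln(\zeta/(1-\zeta))$. The slope of $\ln(I_r(\zeta)I_q(1-\zeta))$ with respect to $\ell$ is $a_q(1-\zeta)-a_r(\zeta)$, where

$$a_r(\zeta)=\frac{r(1-\zeta)}{1-\zeta^r},\qquad a_0(\zeta)=\frac{1-\zeta}{\ln(1/\zeta)}.$$

The number $1/a_r(\zeta)$ is the average of $x^{r-1}$ over $[\zeta,1]$, so $a_r$ is non-decreasing. The logarithm of the product is therefore concave in $\ell$. For $r=q$ its slope vanishes at $\zeta=1/2$, so

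$$\Gamma(q,q)=\Big(\frac{2^q-1}{q}\Big)^2. \tag{16}$$

Two further values follow from these direct evaluations.

| $(r,q)$ | $\zeta_1$ | slope at $\zeta_1$ | $\zeta_2$ | slope at $\zeta_2$ | product at $\zeta_2$ | $\ell_2-\ell_1$ |
|---|---|---|---|---|---|---|
| $(1/3,\,0)$ | $0.4$ | $>0.02$ | $27/64$ | in $(-0.001,0)$ | $\ln(64/37)<0.54797$ | $<0.1$ |
| $(1/3,\,2/3)$ | $0.6$ | $>0.02$ | $0.64$ | in $(-0.005,0)$ | $<0.7046$ | $<0.2$ |

In each row the maximizer lies in $[\zeta_1,\zeta_2]$. The tangent at $\zeta_2$ bounds the two maxima by $0.54797e^{0.0001}$ and $0.7046e^{0.001}$. Together with (16), this gives

$$\Gamma(\tfrac13,0)<0.5481,\qquad\Gamma(\tfrac13,\tfrac13)<0.6081,\qquad\Gamma(\tfrac13,\tfrac23)<0.706. \tag{17}$$

**Step 3: the case $q\le2/3$.** Take $r=1/3$, $s=0.1545$ and $S=0.47$. The left side of (13) is $0.4635/0.8455>0.5481$. By (17) and convexity, the right side is at most

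$$\begin{aligned}(1-0.34q)(0.5481+0.18q)&\le0.5481&&\text{for }0<q\le\tfrac13,\\(1-0.34q)(0.5102+0.2937q)&<0.5465&&\text{for }\tfrac13\le q\le\tfrac23.\end{aligned}$$

Indeed, the first quadratic decreases for $q\ge0$, and the second has global maximum $0.54639\ldots$. So (13) holds.

With $v=sb$, condition (14) reads $(s+\beta v)(3+3v+v^2)\le0.47(1+v)^3$. The right side minus the left side is

$$0.0065-0.0735v+0.2355v^2+0.13v^3.$$

This is positive for $v\ge0$, because $0.0735^2<4\cdot0.0065\cdot0.2355$.

Finally, $\ln0.8455>-0.16783$. The logarithm of the bound in (15) is therefore larger than $-0.50349+0.4635-0.47>-0.51$.

**Step 4: the case $2/3\le q\le1$.** Take $r=q$, $s=1-e^{-0.51q}$ and $S=s/q$. The bound in (15) is then exactly $\alpha$, and it remains to check (13) and (14).

Put $u=1-q\in[0,1/3]$. For $a>0$, the function $(e^{aq}-1)/q=\int_0^ae^{qx}dx$ is log-convex in $q$. The left side of (13) is this function with $a=0.51$. At $q=1$ it exceeds $0.665$ and has logarithmic derivative below $0.277$. It is thus at least $0.665e^{-0.277u}$.

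By (16), $\Gamma(q,q)$ is also log-convex, with $\Gamma(1,1)=1$ and $\Gamma(\frac23,\frac23)<e^{-0.253}$. So $\Gamma(q,q)\le e^{-0.759u}$. Since $1-\beta q=0.66+0.34u$, condition (13) follows from

$$0.665e^{0.482u}-(0.66+0.34u)\ \ge\ 0.005-0.02u+0.077u^2\ >\ 0.$$

For (14), let $k=1/q\ge1$. We use

$$1-(1+v)^{-k}\le\frac{kv}{1+(k+1)v/2}\qquad(v\ge0). \tag{18}$$

This is equivalent to $(1+v)^k(1-\frac{k-1}2v)\le1+\frac{k+1}2v$. The two sides agree at $v=0$. The derivative of the left side is $\frac{k+1}2(1+v)^{k-1}(1-(k-1)v)$. It is at most $\frac{k+1}2$, because $1-(k-1)v\le e^{-(k-1)v}\le(1+v)^{-(k-1)}$. This proves (18).

By (18), the left side of (14) is at most

$$\frac sq\cdot\frac{1+\beta b}{1+(k+1)sb/2}.$$

It therefore suffices to show that $(k+1)s/2\ge\beta$. From $1-e^{-x}\ge x-x^2/2$ we get

$$\frac{(k+1)s}2\ge\frac{(1+q)(0.51-0.13005q)}2.$$

The right side is concave in $q$ and exceeds $0.35$ at both $q=2/3$ and $q=1$. This proves (14) and completes the proof of Lemma 5. ∎
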